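\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Stochastic Projective Splitting:\\ A Short Convergence Proof from One Deterministic Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the stochastic projective splitting (SPS) method of Johnstone, Eckstein, Flynn, and Yoo converges almost surely. The idea is to treat the displacement in the forward step as a free variable. Up to additive noise, the update direction is then a single Lipschitz map, the same at every iteration, and one deterministic inequality for this map replaces the original operator-by-operator stochastic estimates. The only outside results used are Minty's theorem and the convergence of nonnegative supermartingales. The proof needs one hypothesis fewer than the original, and it also gives the $\mathcal{O}(K^{-1/4})$ rate for the residual.
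\end{abstract}

\section{Introduction}

Robust and adversarial learning lead to convex-concave games that have several constraints and regularizers, and whose gradients can only be sampled. The optimality conditions of such a game take the form
\begin{equation}\label{eq:problem}
\text{find } z\in\R^d \quad\text{such that}\quad 0\in\sum_{i=1}^n A_i(z)+B(z).
\end{equation}
Throughout, $n\ge0$, each $A_i$ is maximal monotone, $B:\R^d\to\R^d$ is monotone and $L$-Lipschitz, and a solution is assumed to exist.

Johnstone, Eckstein, Flynn, and Yoo~\cite{JEFY} introduced \emph{stochastic projective splitting} (SPS) for this problem. An iteration uses one resolvent of each $A_i$ and two noisy values of $B$. Their main theorem says that the iterates converge almost surely to a solution, even though the variance of the noise need not vanish or stay bounded. Its proof follows both noise terms through the primal and dual parts of the update, and takes several pages of estimates.

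\paragraph{Contributions}
We prove the same theorem in about a page (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). As in~\cite{JEFY}, progress is measured by the distance to a primal-dual solution. The difference is that we never substitute the formula for the point at which $B$ is evaluated the second time. We call this point $z-u$, leave $u$ arbitrary, and study the update direction as a deterministic function $G(p,u)$ of $u$ and the current iterate $p$. This has three consequences.
\begin{itemize}
\item One inequality, valid for all $u$, replaces the stochastic gap estimates of \cite[A.4--A.6]{JEFY}. Its useful term is linear in $u$, so no noise cross terms arise. Its quadratic term is a summable error, so the hypothesis $\sup_k\rho_k<1/L$ on the forward stepsizes is not needed.
\item The map $G$ is Lipschitz by inspection, and therefore grows at most linearly. This replaces the primal and dual gradient bounds of \cite[A.3]{JEFY}.
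\item The residual is a continuous function of $p$ alone. This replaces the graph-closedness lemma of \cite[A.8]{JEFY}.
\end{itemize}
The resulting recursion gives a supermartingale directly, so we do not invoke a stochastic quasi-Fej\'er theorem. The expectation of the same supermartingale gives the convergence rate of~\cite{JEFY} (Theorem~\ref{thm:rate}).

\section{Background on Monotone Inclusions}\label{sec:background}

\paragraph{Monotone operators and resolvents}
A set-valued operator $A$ on $\R^d$ is \emph{monotone} if $\ip{y-y'}{x-x'}\ge0$ whenever $y\in A(x)$ and $y'\in A(x')$. It is \emph{maximal} if it has no proper monotone extension. We use Minty's theorem in the following form \cite[Thm.~21.1 and Prop.~23.8]{BC}: if $A$ is maximal monotone and $\tau>0$, then the resolvent $J_{\tau A}\triangleq(I+\tau A)^{-1}$ is a $1$-Lipschitz map defined on all of $\R^d$. By definition, $x=J_{\tau A}(t)$ means that $\tau^{-1}(t-x)\in A(x)$.

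\paragraph{Supermartingales}
The other result we use is Doob's: a nonnegative supermartingale converges almost surely to a finite limit \cite[Thm.~4.2.12]{Durrett}.

\section{The Projective Splitting Framework}

Projective splitting~\cite{ES08,ES09} attaches a dual variable to each operator and works in the Euclidean space
\[
\cP\triangleq\Big\{p=(z,w_1,\dots,w_{n+1})\in\R^{(n+2)d}\;\Big|\;\sum_{i=1}^{n+1}w_i=0\Big\}.
\]
Its target is the \emph{extended solution set}
\[
\cS\triangleq\{p\in\cP\mid w_i\in A_i(z)\text{ for }i=1,\dots,n,\ \ w_{n+1}=B(z)\}.
\]
The solutions of~\eqref{eq:problem} are exactly the $z$-components of the points of $\cS$. In particular, $\cS$ is nonempty.

\section{The SPS Method}

Fix $\tau>0$, deterministic stepsizes $\alpha_k,\rho_k>0$, and a starting point $p^1\in\cP$.\footnote{Theorem~\ref{thm:main} for a random $p^1$ follows by conditioning on the events $\{\|p^1\|\le m\}$, $m=1,2,\dots$. Such conditioning preserves the noise assumptions, and the proof applies unchanged to a bounded random $p^1$.} Given $p^k=(z^k,w_1^k,\dots,w_{n+1}^k)$, SPS \cite[Algorithm~1]{JEFY} computes
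\begin{equation}\label{eq:sps}
\begin{aligned}
x_i^k&=J_{\tau A_i}(z^k+\tau w_i^k), &
y_i^k&=w_i^k+\tau^{-1}(z^k-x_i^k)\quad(i\le n),\\
x_{n+1}^k&=z^k-\rho_k\big(B(z^k)+\epsilon^k-w_{n+1}^k\big),\quad &
y_{n+1}^k&=B(x_{n+1}^k)+e^k,\\
z^{k+1}&=z^k-\alpha_k\textstyle\sum_{i=1}^{n+1}y_i^k, &
w_i^{k+1}&=w_i^k-\alpha_k(x_i^k-\bar x^k)\quad(i\le n+1).
\end{aligned}
\end{equation}
Here $\bar x^k$ is the average of $x_1^k,\dots,x_{n+1}^k$, so that $p^{k+1}\in\cP$. The random vectors $\epsilon^k$ and $e^k$ are the oracle errors.

\paragraph{Noise assumptions}
Let $\E_k$ denote expectation given $\cF_k\triangleq\sigma(p^1,\dots,p^k)$. We assume that, for some constant $N$ and all $k$, almost surely
\begin{gather}
\E_k\epsilon^k=0,\qquad \E_ke^k=0,\label{eq:mean}\\
\E_k\|\epsilon^k\|^2\le N\big(1+\|B(z^k)\|^2\big),\qquad
\E\big[\|e^k\|^2\,\big|\,\cF_k,\epsilon^k\big]\le N\big(1+\|B(x_{n+1}^k)\|^2\big).\label{eq:var}
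\end{gather}
These are the assumptions of~\cite{JEFY}, with $N$ the largest of the four constants used there. The two errors may be dependent.

\paragraph{Stepsize choices}
For almost-sure convergence we assume
\begin{equation}\label{eq:steps}
\sum_{k=1}^\infty\alpha_k\rho_k=\infty,\qquad
\sum_{k=1}^\infty\alpha_k^2<\infty,\qquad
\sum_{k=1}^\infty\alpha_k\rho_k^2<\infty.
\end{equation}
The theorem in~\cite{JEFY} assumes~\eqref{eq:steps} and also $\sup_k\rho_k<1/L$.

\section{Main Theoretical Results}

\begin{theorem}\label{thm:main}
Under \eqref{eq:mean}--\eqref{eq:steps}, the SPS iterates $p^k$ converge almost surely to a random point of $\cS$. In particular, $z^k$ converges almost surely to a solution of~\eqref{eq:problem}.
\end{theorem}

\paragraph{Proof outline}
We set up the notation here and give the full proof in Appendix~\ref{app:main}. For $p\in\cP$ and an \emph{arbitrary} $u\in\R^d$, put
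\begin{equation}\label{eq:xy}
\begin{aligned}
x_i&=J_{\tau A_i}(z+\tau w_i),\quad & y_i&=w_i+\tau^{-1}(z-x_i)\in A_i(x_i)\quad(i\le n),\\
x_{n+1}&=z-u, & y_{n+1}&=B(x_{n+1}).
\end{aligned}
\end{equation}
With $\bar x$ the average of $x_1,\dots,x_{n+1}$, define
\begin{gather*}
G(p,u)\triangleq\Big(\sum_{i=1}^{n+1}y_i,\ x_1-\bar x,\ \dots,\ x_{n+1}-\bar x\Big),\\
a(p)\triangleq\tau^{-1}\sum_{i=1}^n\|z-x_i\|^2,\qquad
b(p)\triangleq B(z)-w_{n+1},\qquad
R(p)\triangleq a(p)+\|b(p)\|^2.
\end{gather*}
None of these maps involves $k$ or the noise. In terms of them, iteration~\eqref{eq:sps} reads
\begin{equation}\label{eq:compact}
u^k=\rho_k\big(b(p^k)+\epsilon^k\big),\qquad
g^k=G(p^k,u^k)+(e^k,0,\dots,0),\qquad
p^{k+1}=p^k-\alpha_kg^k.
\end{equation}
The following deterministic lemma contains all that we need to know about these maps.

\begin{lemma}\label{lem:det}
\emph{(i)} The maps $G$ and $b$ are Lipschitz, $R$ is continuous, and $R(p)=0$ implies $p\in\cS$.

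\noindent\emph{(ii)} For all $p\in\cP$, $p^*\in\cS$, and $u\in\R^d$,
\begin{equation}\label{eq:key}
\ip{G(p,u)}{p-p^*}\ \ge\ a(p)+\ip{b(p)}{u}-L\|u\|^2.
\end{equation}
\end{lemma}

At $(p^k,u^k)$, the first two terms on the right of~\eqref{eq:key} have conditional mean $a(p^k)+\rho_k\|b(p^k)\|^2$, and the last is of order $\rho_k^2$. A step therefore reduces the expected squared distance to $p^*$ by at least a multiple of $\alpha_k\min\{1,\rho_k\}R(p^k)$, up to errors that~\eqref{eq:steps} makes summable.

\paragraph{Convergence rate}
The approximation residual of~\cite{JEFY} is
\[
O_k\triangleq\sum_{i=1}^n\|y_i^k-w_i^k\|^2+\sum_{i=1}^n\|z^k-x_i^k\|^2+\|B(z^k)-w_{n+1}^k\|^2 .
\]
Appendix~\ref{app:rate} recovers the rate of \cite[Theorem~2]{JEFY}, although without fully explicit constants.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:mean}--\eqref{eq:var} and fix $C_f>0$. Run $K$ iterations of SPS with $\rho_k=\rho\triangleq\min\{K^{-1/4},1/(2L)\}$ and $\alpha_k=C_f\rho^2$. Then
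\[
\frac1K\sum_{k=1}^K\E[O_k]=\mathcal{O}(K^{-1/4}).
\]
\end{theorem}

\section{Related Work}

The closest work is~\cite{JEFY}, to which the algorithm and both theorems are due, apart from the removal of the bound on $\rho_k$. Our comparisons refer to its June 2021 arXiv version; we have not examined the text of the later journal version. For $n=0$, SPS is the double stepsize extragradient method of Hsieh, Iutzeler, Malick, and Mertikopoulos~\cite{HIMM}. The conditions~\eqref{eq:steps} already appear there, and their convergence theorem also bounds the forward stepsize in terms of $L$. Yoon and Loizou~\cite{YL} show that this method can diverge when both evaluations reuse one sample, a case in which $\E_ke^k=0$ can fail.

The ingredients of our proof are classical. The monotonicity step in Lemma~\ref{lem:det} is the separating inequality of Eckstein and Svaiter~\cite{ES08,ES09}. Comparing $B(x_{n+1})$ with $B(z)$ is the forward-step estimate of Johnstone and Eckstein~\cite{JE}. Both are also used in~\cite{JEFY}. Giselsson~\cite{Gis} and B\`ui~\cite{Bui} write deterministic projective splitting as a single iteration on a primal-dual space, by means of nonlinear or warped resolvents. Pairing a lower bound on the mean inner product with a growth bound on the direction is the pattern of Polyak and Tsypkin~\cite{PT}. Our supermartingale is a special case of the construction of Robbins and Siegmund~\cite{RS}. The use of a countable dense set of solutions follows Bertsekas~\cite{Ber} and Combettes and Pesquet~\cite{CP}. What we add is the formulation \eqref{eq:compact}--\eqref{eq:key}, which lets these ingredients be combined with almost no computation.

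Combettes and Madariaga~\cite{CM1,CM2} have developed general convergence principles for relaxed projections onto random half-spaces, with applications to other stochastic forms of projective splitting. These principles assume that certain tolerances are summable. For SPS, checking that assumption would still call for estimates like those of Lemma~\ref{lem:rec} below.

\section{Conclusions and Future Work}

The convergence of SPS rests on the deterministic inequality~\eqref{eq:key} and on the first two conditional moments of $u^k$ and $e^k$. The argument is easy to adapt: Appendix~\ref{app:holder} extends it to H\"older continuous $B$ in a few lines. Finite dimension is used to extract a cluster point at which $R$ vanishes. Weak convergence in Hilbert space would need a further argument, which we do not attempt.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:det}}

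(i) Every vector in~\eqref{eq:xy} is obtained from $(p,u)$ by linear operations and the Lipschitz maps $J_{\tau A_i}$ and $B$. Hence $G$ and $b$ are Lipschitz and $R$ is continuous. If $R(p)=0$, then $w_{n+1}=B(z)$, and for $i\le n$ we have $x_i=z$ and so $w_i=y_i\in A_i(z)$. Thus $p\in\cS$.

(ii) Write $p^*=(z^*,w_1^*,\dots,w_{n+1}^*)$. Since $\sum_iw_i=\sum_iw_i^*=0$, the inner product is unchanged if, in $G$, we replace $y_i$ by $y_i-w_i^*$ and $\bar x$ by $z$. Therefore
\[
\ip{G(p,u)}{p-p^*}
=\sum_{i=1}^{n+1}\Big(\ip{y_i-w_i^*}{z-z^*}-\ip{w_i-w_i^*}{z-x_i}\Big)
\ \ge\ \sum_{i=1}^{n+1}\ip{y_i-w_i}{z-x_i}.
\]
The inequality replaces $z^*$ by $x_i$, which is allowed because $\ip{y_i-w_i^*}{x_i-z^*}\ge0$ by monotonicity. The first $n$ terms of the last sum add up to $a(p)$. The remaining term is
\[
\ip{b(p)}{u}+\ip{B(z-u)-B(z)}{u}\ \ge\ \ip{b(p)}{u}-L\|u\|^2. \tag*{$\square$}
\]

\subsection{The Recursion for SPS}\label{app:rec}

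\begin{lemma}\label{lem:rec}
Assume \eqref{eq:mean}--\eqref{eq:var}. Fix $p^*\in\cS$ and let $V_k\triangleq1+\|p^k-p^*\|^2$. There is a constant $C$, depending only on the operators, $\tau$, $N$, and $p^*$, such that
\begin{equation}\label{eq:rec}
\E_kV_{k+1}\le(1+\gamma_k)V_k-\beta_kR(p^k)\quad\text{a.s.},
\end{equation}
where $\gamma_k\triangleq C\big(\alpha_k\rho_k^2+\alpha_k^2(1+\rho_k^2)\big)$ and $\beta_k\triangleq2\alpha_k\min\{1,\rho_k\}$.
\end{lemma}

\begin{proof}
Write $\lesssim$ for an inequality up to a constant factor of this kind. Lipschitz maps grow at most linearly and $V_k\ge1$, so \eqref{eq:compact}, \eqref{eq:var}, and the tower property give
\begin{align*}
\E_k\|u^k\|^2&\lesssim\rho_k^2\big(\|b(p^k)\|^2+1+\|B(z^k)\|^2\big)\lesssim\rho_k^2V_k,\\
\E_k\|g^k\|^2&\lesssim\E_k\big[\|G(p^k,u^k)\|^2+1+\|B(z^k-u^k)\|^2\big]
\lesssim V_k+\E_k\|u^k\|^2\lesssim(1+\rho_k^2)V_k.
\end{align*}
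By induction, $p^k$, $u^k$, $e^k$, and $g^k$ are thus square integrable. By~\eqref{eq:mean}, $\E_ke^k=0$ and $\E_ku^k=\rho_kb(p^k)$. Expanding the square and applying~\eqref{eq:key} at $(p^k,u^k)$, we obtain
\begin{align*}
\E_kV_{k+1}
&=V_k-2\alpha_k\E_k\ip{G(p^k,u^k)}{p^k-p^*}+\alpha_k^2\E_k\|g^k\|^2\\
&\le V_k-2\alpha_k\big(a(p^k)+\rho_k\|b(p^k)\|^2\big)+2L\alpha_k\E_k\|u^k\|^2+\alpha_k^2\E_k\|g^k\|^2 .
\end{align*}
Inserting the two moment bounds gives~\eqref{eq:rec}.
\end{proof}

\subsection{Finishing the Proof}\label{app:finish}

By~\eqref{eq:steps}, the $\alpha_k$ are bounded, and so $\sum_k\gamma_k<\infty$. Also $\sum_k\beta_k=\infty$, because $\min\{1,\rho_k\}\ge\rho_k-\rho_k^2$. The products $\pi_k\triangleq\prod_{j\ge k}(1+\gamma_j)$ are finite and decrease to $1$. Multiplying~\eqref{eq:rec} by $\pi_{k+1}\ge1$ shows that
\begin{equation}\label{eq:M}
M_k\triangleq\pi_kV_k+\sum_{j<k}\beta_jR(p^j)
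\end{equation}
is a nonnegative supermartingale, so it has a finite limit almost surely. The sum in~\eqref{eq:M} is then nondecreasing and bounded, so it converges, and hence so does $V_k$.

Apply this to each $p^*$ in a countable dense subset $D$ of $\cS$. With probability one,
\[
\sum_{k=1}^\infty\beta_kR(p^k)<\infty
\qquad\text{and}\qquad
\|p^k-p^*\|\text{ converges for every }p^*\in D.
\]
Fix such an outcome. The sequence $(p^k)$ is bounded and $\liminf_kR(p^k)=0$. By Lemma~\ref{lem:det}(i), it has a cluster point $\hat p$ with $R(\hat p)=0$, and $\hat p\in\cS$. For $p^*\in D$, the limit of $\|p^k-p^*\|$ must equal $\|\hat p-p^*\|$, so
\[
\limsup_{k\to\infty}\|p^k-\hat p\|\le2\|\hat p-p^*\|.
\]
Since $D$ is dense in $\cS$, the right side can be made arbitrarily small. Hence $p^k\to\hat p\in\cS$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Fix $p^*\in\cS$. Since $\rho^4\le1/K\le1$, Lemma~\ref{lem:rec} holds with $\beta_k=2C_f\rho^3$ and $\gamma_k\le c/K$, where $c\triangleq C(C_f+2C_f^2)$. Define $M_1,\dots,M_{K+1}$ by~\eqref{eq:M}, with the products $\pi_k$ stopped at $j=K$. This is again a supermartingale, so
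\[
2C_f\rho^3\sum_{k=1}^K\E R(p^k)\le\E M_{K+1}\le M_1\le \exp(c)\,V_1 .
\]
By~\eqref{eq:sps}, $O_k=(\tau+\tau^{-1})a(p^k)+\|b(p^k)\|^2\le(\tau+\tau^{-1})R(p^k)$. Therefore
\[
\frac1K\sum_{k=1}^K\E[O_k]\le\frac{(\tau+\tau^{-1})\exp(c)\,V_1}{2C_f}\,
\max\Big\{\frac1{K^{1/4}},\frac{8L^3}{K}\Big\}. \tag*{$\square$}
\]

\section{Convergence for H\"older Continuous Operators}\label{app:holder}

Let $0<\theta<1$. Theorem~\ref{thm:main} remains true if the Lipschitz condition on $B$ is weakened to
\[
\|B(x)-B(x')\|\le L\big(\|x-x'\|+\|x-x'\|^\theta\big),
\]
provided that also $\sum_k\alpha_k\rho_k^{1+\theta}<\infty$. The choice $\alpha_k=k^{-3/4}$, $\rho_k=k^{-1/4}$ meets all the stepsize conditions for every $\theta$.

Indeed, $B$, $b$, and $G$ are still continuous and of at most linear growth, which is all that Sections~\ref{app:rec} and~\ref{app:finish} take from their being Lipschitz. The right side of~\eqref{eq:key} gains the term $-L\|u\|^{1+\theta}$. By Jensen's inequality and $V_k\ge1$,
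\[
\E_k\|u^k\|^{1+\theta}\le\big(\E_k\|u^k\|^2\big)^{(1+\theta)/2}\lesssim\rho_k^{1+\theta}V_k .
\]
So $\gamma_k$ gains a constant multiple of $\alpha_k\rho_k^{1+\theta}$ and stays summable, and Section~\ref{app:finish} applies as written.

\end{document}
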